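# Global Convergence and the Failure of Isotropy in GAN Training with Kernel Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative adversarial networks (GANs) are trained by simultaneous gradient descent-ascent. This can fail even when the discriminator is a kernel model and the generator moves its samples freely. Becker, Pandit, Rangan and Fletcher exhibited mode collapse and divergence in that setting, and suggested that a multi-scale kernel might remove both. We construct a kernel that does. For any $N$ true points in any dimension $d$, the unmodified training dynamics with exactly $N$ generated points reach accuracy $\varepsilon$ in $\mathrm{poly}(N,d,1/\varepsilon)$ steps, from any initialization without near-collisions. When the true points are separated, training converges to them at a geometric rate. The kernel sees neither the data nor the initialization. It singles out one random direction, and the guarantee holds with high probability over that direction. We also show that no mixture of isotropic radial basis functions has this guarantee. In high dimension, every such mixture has either a stable equilibrium that misses all the true points or a plateau lasting $\varepsilon^{-\Omega(d)}$ steps.

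## 1 Introduction

A GAN fits a distribution by updating two models at once [1]. The *discriminator* learns to score true samples above generated ones, and the *generator* moves its samples toward high scores. The basic theoretical question is whether this process reaches the true distribution, and how long it takes.

Becker et al. [2] studied the question in a model that keeps the min-max dynamics and removes most other complications. Both distributions are finite sets of points, and the discriminator is a regularized kernel model. They showed that several generated points can become trapped around one true point, and that a generated point can travel to infinity. Narrow kernels promote these failures, while wide kernels make training slow. They proposed adding kernels of different widths, and left the design of such a discriminator open.

We solve this design problem for equally weighted points, where true points may repeat. We keep the loss and the updates of [2]. There is no gradient penalty, injected noise, annealing, reweighting or overparameterization.

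**Main Contributions**

1. *Global convergence in polynomial time:* With an explicit random kernel, training matches the generated points to the true points one-to-one within distance $\varepsilon$, and keeps them matched forever (Theorem 1(a)). The true points are arbitrary points of the unit ball. The number of steps is polynomial in $N$ and $1/\varepsilon$, and linear in $d$ up to logarithms.

2. *Exact recovery:* If the true points are $\varepsilon$-separated, the error then tends to zero geometrically, with an inverse-polynomial rate (Theorem 1(b)).

3. *One data set defeats isotropic kernels:* For large $d$, a single data set on the unit sphere has a bad stable equilibrium for every mixture of radial basis function (RBF) kernels whose widths are at least a constant times $1/d$ (Theorem 2(a)).

4. *No choice of widths repairs this:* With arbitrary widths, there is either a bad stable equilibrium or a plateau of length $\varepsilon^{-\Omega(d)}$ (Theorem 2(b)). Thus some anisotropy is needed for a mixture of RBFs to match Theorem 1.

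**Prior work** Linearization gives local convergence of GAN training [3, 4], including rates in the present model [5]. Global results are known in special cases, such as a mixture of two Gaussians on the line with an optimal discriminator [6], and an overparameterized generator with a linear discriminator [7].

With an optimal discriminator, the model reduces to gradient descent on the maximum mean discrepancy (MMD). The convergence theorems in [8, 9] assume conditions along the trajectory. For continuous densities, global convergence is known for the Coulomb kernel [10, 11], for the distance kernel on the line [12], and for uniform targets [13]. Local rates for smoother Riesz kernels are proved in [11].

Less is known with finitely many points. For energy kernels and a target density, Rosenzweig, Slepčev and Wang [14] prove convergence to the critical set, which can contain saddles. The closest result to Theorem 1 is by Logarajah, Knoblauch and Sharrock [15]. They rule out spurious local minima for the Gaussian kernel in dimension one, when the weights are also optimized and there are enough points. To our knowledge, Theorem 1 is the first global convergence theorem for the dynamics of [2] with arbitrary finite data in arbitrary dimension.

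Several ingredients come from earlier work. Centered distance kernels are studied in [16], their one-dimensional slices are used in [17], and smoothed versions appear in [18]. Matching one coordinate before the others is the idea of the Knothe–Rosenblatt map, which is also a limit of optimal transport with anisotropic costs [19]. Our Lyapunov function follows the standard two-time-scale argument, as in [20]. Bad local minima are known in related problems, including Gaussian mixtures [21] and teacher-student networks [22]. The point of Theorem 2 is that it covers all mixtures of widths at once.

## 2 Model

**True and generated distributions:** We take
$$\mathbb P_r=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad \mathbb P_g=\frac1N\sum_{j=1}^N\delta_{y_j},$$
with the $x_i$ in the unit ball of $\mathbb R^d$. The $x_i$ may repeat, so $\mathbb P_r$ can be any distribution on the ball that the generator can represent. We write $X=(x_i)$ and $Y=(y_j)$ as vectors in $\mathbb R^{Nd}$, and $|\cdot|$ for the Euclidean norm. Points are *$\varepsilon$-separated* if their pairwise distances are at least $\varepsilon$.

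**Kernel discriminator:** The discriminator $f$ lies in the reproducing kernel Hilbert space of a positive semidefinite kernel $K$, with norm $\|\cdot\|$. All our kernels have the form
$$K(x,x')=\bar K(x-x')+\varphi(x)+\varphi(x'),\qquad \bar K\text{ even and }C^2,\qquad \|\nabla^2\bar K\|_{\rm op}\le L. \tag{1}$$
The function $\varphi$ only shifts $f$ by a constant and does not affect the generator. The witness function and the scaled squared MMD are
$$w_Y=\sum_iK(\cdot,x_i)-\sum_jK(\cdot,y_j),\qquad J(Y)=\tfrac12\|w_Y\|^2 .$$

**Updates:** Simultaneous descent-ascent on $\int f\,d(\mathbb P_r-\mathbb P_g)-\frac\lambda2\|f\|^2$ gives the dynamics of [2]:
$$f^{k+1}=f^k+\eta_d\Big(\frac1Nw_{Y^k}-\lambda f^k\Big),\qquad y_j^{k+1}=y_j^k+\frac{\eta_g}{N}\nabla f^k(y_j^k). \tag{2}$$
We always start from $f^0=0$. The generated points depend on the hyperparameters only through
$$\gamma=\lambda\eta_d,\qquad h=\frac{\eta_g}{\lambda N^2},$$
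and we assume $\gamma\in(0,1]$ and $h>0$.

## 3 Global Convergence

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $p\in(0,1)$. Set
$$\Lambda=\frac{N^2\sqrt d}{p},\quad n=\frac{100N}{\varepsilon}+\log\Lambda,\quad \sigma=\frac{n^{-14}}{\Lambda},\quad s=\frac{n^{-7}}{\Lambda},\quad S=3\sqrt N,\quad \alpha=\frac{n^{-9}}{\Lambda}.$$
Draw a uniformly random unit vector $\omega$. Write a point as $x=(u,v)$, where $u=\omega\cdot x$ and $v$ is the component orthogonal to $\omega$. Let $\psi(u)=|u|+\sigma(e^{-|u|/\sigma}-1)$, and define
$$K(x,x')=\frac{\psi(u)+\psi(u')-\psi(u-u')}{2}+\alpha\exp\Big(-\frac{(u-u')^2}{2s^2}-\frac{|v-v'|^2}{2S^2}\Big). \tag{3}$$
The first term is a smoothed distance kernel along $\omega$. It is positive semidefinite because it equals
$$\frac1{2\pi}\int_{\mathbb R}\frac{(1-e^{i\xi u})(1-e^{-i\xi u'})}{\xi^2(1+\sigma^2\xi^2)}\,d\xi .$$
The second term is an RBF that is narrow along $\omega$ and wide in all other directions.

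**Theorem 1.** *Let $x_1,\dots,x_N$ be any points of the unit ball, and let $y^0_1,\dots,y^0_N$ be any $n^{-14}$-separated points of the unit ball. Run (2) with the kernel (3) and $h\le\gamma\sigma/n^3$. Put $T=\lceil n^3/(\alpha h)\rceil$. With probability at least $1-p$ over $\omega$, the generated points can be relabeled, once and for all, so that the following hold.*

*(a) For all $k\ge T$ and all $j$, we have $|y_j^k-x_j|\le\varepsilon$.*

*(b) If the true points are $\varepsilon$-separated, then for all $k\ge T$,*
$$|Y^k-X|\le\frac{n^3}{\alpha\sigma}\exp\Big(-\frac{h\alpha^2\sigma}{n^3}(k-T)\Big).$$

With the largest allowed step, $T=\lceil dN^4n^{29}/(p^2\gamma)\rceil$. We have not tried to optimize the exponents. Part (a) bounds the Wasserstein distance of every order by $\varepsilon$. Each true point receives its own generated point, so neither mode collapse nor divergence occurs.

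**Initialization:** Some separation is unavoidable, since generated points that start together stay together. Independent uniform points in the ball satisfy the condition with probability at least $1-n^{-12}$.

**Step sizes:** The bound on $h$ makes the generator slow compared with the discriminator's memory, by a polynomial factor. It allows $\eta_d=\eta_g=\eta$, for example with $\lambda=1/(2\eta)$ and $\eta$ inverse-polynomially small.

## 4 Bad Local Minima for Isotropic Kernels

The usual multi-scale kernel is a sum of RBFs of different widths [23, 2]. We call $K$ an *isotropic multi-scale kernel* if it satisfies (1) with
$$\bar K(z)=\int_0^\infty\big(e^{-t|z|^2/2}-1\big)\,dm(t),\qquad 0<L=\int t\,dm(t)<\infty,$$
for a positive measure $m$ on $(0,\infty)$. The component $t$ has width $t^{-1/2}$. The class contains all finite sums of RBFs, the rational quadratic and multiquadric kernels, and the $C^2$ Matérn kernels.

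We consider step sizes with
$$hNL\le\gamma/4. \tag{4}$$
The steps in Theorem 1 satisfy (4). Call $Y^*$ a *trap* if $\nabla J(Y^*)=0$, $\nabla^2J(Y^*)\succ0$, and no point of $Y^*$ is a true point. Under (4), every run started near a trap converges to it (Lemma 2).

Let $\mathcal C_\pm=\{z\in\{-1,1\}^d:\prod_iz_i=\pm1\}$ be the two parity classes of the cube.

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ such that the following hold for $d\ge d_0$, $N=2^{d-1}$, and every isotropic multi-scale kernel.*

*(a) Suppose all widths are at least $1/(cd)$. Then the true points $\mathcal C_-/\sqrt d$ have a trap in which every generated point is at distance at least $1/\sqrt d$ from every true point.*

*(b) Let the widths be arbitrary and let $0<\varepsilon\le d^{-2}$. There are $N$ true points and a configuration $Y^*$, together forming a $2\varepsilon$-separated set in the unit ball, for which one of the following holds:*

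- *$Y^*$ is a trap.*
- *Under (4), every run with $|Y^0-Y^*|\le\varepsilon^{cd}$ keeps all generated points farther than $\varepsilon$ from all true points for $k\le\varepsilon^{-cd}$.*

Fix a large $d$ and let $\varepsilon\to0$. The instances in (b) satisfy the hypotheses of Theorem 1, whose kernel needs $O(\varepsilon^{-29})$ steps. An isotropic kernel needs at least $\varepsilon^{-cd}$ steps or never succeeds, even if it is tuned to $N$, $d$ and $\varepsilon$. The data set in (b) is a dilation of $\mathcal C_-$, by a factor that depends on the kernel.

**Relation to approximate mode collapse:** The bad minima in [2] arise when the true points are far apart compared with the kernel width. The traps in (a) need no such isolation, and adding wider components does not remove them.

## 5 Role of the Kernel Widths

The three widths $\sigma\ll s\ll S$ in (3) have separate functions.

The first term of (3) sorts the points along $\omega$. It is a superposition of one-dimensional RBFs in which widths below $\sigma$ are suppressed, since
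$$\frac1{\xi^2(1+\sigma^2\xi^2)}=\int_0^\infty(1-e^{-\tau/\sigma^2})e^{-\tau\xi^2}\,d\tau .$$
The force it exerts at $u$ is a smoothed count of generated points to the left of $u$, minus the same count for true points. This force does not weaken with distance. Smoothing does create saddles, at which generated points that should separate nearly coincide. We rule these out by finding a metric in which the relevant small gaps always expand (Lemma 3).

The second term is too weak to disturb the sorting. Once the $u$-coordinates are matched, its width $s$ lets each generated point interact only with points that have nearly the same $u$. Because $\omega$ is random, true points with nearly the same $u$ are close in $\mathbb R^d$. Training has therefore reached a version of the isolated points model of [2] in which every region has zero excess mass. The large width $S$ then pulls each group onto its target (Lemma 4).

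An isotropic kernel has no such ordering to exploit. The two parity classes have the same moments up to degree $d-1$, so wide components barely distinguish them. Moderately narrow components hold each even vertex among its $d$ odd neighbors. Only very narrow components can destabilize this arrangement. If they dominate at every scale, the forces at unit distance are tiny.

## 6 Conclusion

In the kernel model of GAN training, the choice of kernel alone can make simultaneous descent-ascent globally convergent in polynomial time. Mixing isotropic widths cannot achieve this in high dimension, while one random direction suffices.

The results have limits. The exponents in Theorem 1 are far too large to serve as practical settings. The theorem concerns fitting the training set with freely moving points, and does not address generalization or neural generators. Theorem 2 is a worst-case statement and does not estimate how often a random initialization fails. It would be interesting to know whether trained neural discriminators develop a useful anisotropy on their own.

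# Appendix

## A The Discriminator Lag

Write $w^k=w_{Y^k}$. Put $\chi_0=0$ and $\chi_k=1-(1-\gamma)^k$ for $k\ge1$, and set $h_k=h\chi_k$ and $\gamma_k=\gamma/\chi_{k+1}\in[\gamma,1]$. Define $g^0=w^0$ and $g^k=\lambda Nf^k/\chi_k$ for $k\ge1$. Then (2) becomes
$$g^{k+1}=(1-\gamma_k)g^k+\gamma_kw^k,\qquad y_j^{k+1}=y_j^k+h_k\nabla g^k(y_j^k). \tag{5}$$
In particular, $g^k$ is a convex combination of witness functions. The elapsed time $t_k=\sum_{l<k}h_l$ satisfies $t_k\ge hk-h/\gamma$.

The lag $q^k=g^k-w^k$ obeys
$$q^0=0,\qquad q^{k+1}=(1-\gamma_k)q^k+w^k-w^{k+1}. \tag{6}$$
Hence, in any seminorm, $q^k$ is at most $1/\gamma$ times the largest increment $w^{l+1}-w^l$.

By (1), $\|K(\cdot,y)-K(\cdot,y')\|^2=2(\bar K(0)-\bar K(y-y'))\le L|y-y'|^2$. Consequently
$$|\nabla q^k(y)|\le\sqrt L\,\|q^k\|,\qquad \|w_Y-w_{Y'}\|\le\sqrt{NL}\,|Y-Y'|.$$
Also
$$J(Y)=\mathrm{const}+\tfrac12\sum_{i,j}\bar K(y_i-y_j)-\sum_{i,j}\bar K(x_i-y_j).$$
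So $\nabla_{y_j}J=-\nabla w_Y(y_j)$ and $\|\nabla^2J\|_{\rm op}\le2NL$.

**Lemma 1.** *Assume (4), and let $\mathcal E^k=J(Y^k)+\frac{hNL}{\gamma}\|q^k\|^2$. Then $\mathcal E^0=J(Y^0)$ and*
$$\mathcal E^{k+1}\le\mathcal E^k-\frac{h_k}2|\nabla J(Y^k)|^2-\frac{hNL}2\|q^k\|^2-\frac{|Y^{k+1}-Y^k|^2}{8h}.$$

*Proof.* For $k=0$ we have $h_0=0$, $Y^1=Y^0$ and $q^1=0$, so the claim holds. For $k\ge1$, put $\delta=Y^{k+1}-Y^k$. Then $|\delta/h_k+\nabla J(Y^k)|^2\le NL\|q^k\|^2$. Expanding this square and using the Hessian bound gives
$$J(Y^{k+1})\le J(Y^k)-\frac{h_k}2|\nabla J(Y^k)|^2-\frac{|\delta|^2}{2h}+\frac{hNL}2\|q^k\|^2+NL|\delta|^2 .$$
By (6) and convexity of the square, $\|q^{k+1}\|^2\le(1-\gamma)\|q^k\|^2+NL|\delta|^2/\gamma$. Multiply this by $hNL/\gamma$ and add. By (4), the coefficient of $|\delta|^2$ is at most $(-\frac12+\frac14+\frac1{16})/h$. ∎

**Lemma 2.** *Assume (4).*

*(a) Let $\mathcal B$ be the closed ball of radius $\varrho$ about $Y^*$. Suppose $J(Y^0)-\min_{\mathcal B}J\le\Delta$, where $0<\Delta\le NL\varrho^2/4$. If $|Y^k-Y^*|\le\varrho/2$, then $Y^{k+1}\in\mathcal B$.*

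*(b) Every run started sufficiently near a trap converges to it.*

*Proof.* (a) Lemma 1 gives $J(Y^k)\le J(Y^0)$ and $hNL\|q^k\|^2\le\Delta$. Let $r=\sqrt{\Delta/(NL)}\le\varrho/2$. Moving a distance $r$ from $Y^k$ along $-\nabla J$ stays in $\mathcal B$, so $r|\nabla J(Y^k)|\le\Delta+NLr^2$. Thus $|\nabla J(Y^k)|\le2NLr$, and
$$|Y^{k+1}-Y^k|\le2hNLr+\sqrt{h\Delta}\le r .$$

(b) Choose $\varrho$ and $0<\mu\le NL$ with $\nabla^2J\succeq2\mu I$ on $\mathcal B$, and take $\Delta=\mu\varrho^2/4$. Start within $\varrho/2$ of $Y^*$ with $J(Y^0)\le J(Y^*)+\Delta$. Every point of $\mathcal B$ with $J\le J(Y^0)$ is within $\varrho/2$ of $Y^*$. By (a) and induction, so are all iterates. Lemma 1 gives $\nabla J(Y^k)\to0$, and hence $Y^k\to Y^*$. ∎

## B Sorting on the Line

In this section lengths are measured in units of $\sigma$. Let $\Phi$ be the distribution function with density $\frac12e^{-|z|}$. We use the identities
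$$\Phi+\Phi'=\min(1,e^{z}),\qquad \Phi-\Phi'=\max(0,1-e^{-z}). \tag{7}$$

**Lemma 3.** *Let $a_1\le\dots\le a_N$ and $z^0_1,\dots,z^0_N$ lie in $[-A,A]$, with the $z_j^0$ being $1$-separated. Put*
$$R(z)=\sum_i\Phi(z-a_i),\qquad G^k(z)=\sum_j\Phi(z-z^k_j),\qquad U^k=G^k-R.$$
*Suppose $z_j^{k+1}=z_j^k+\tau_k(U^k(z_j^k)+\xi_j^k)$, where $0\le\tau_k\le\tau$, $|\xi^k_j|\le\xi$ and*
$$\xi+4N^2\tau\le\frac1{512N}. \tag{8}$$
*Then, after one fixed relabeling, $|z_j^k-a_j|\le15N^2$ for all $j$ and all $k$ with $\sum_{l<k}\tau_l\ge32A$.*

*Proof.* We have $|U|\le N$ and $|U'|\le N/2$. So each point moves by at most $2N\tau_k$ in step $k$, and $z\mapsto z+\tau_kU^k(z)$ is increasing. Sorting is nonexpansive in the maximum norm. Therefore the sorted values obey the same recursion, with errors still bounded by $\xi$. In Steps 1 and 2, $z_1\le\dots\le z_N$ denote the sorted values.

Let $M=\log(128N^2)\le5N$. Call $j\in\{1,\dots,N-1\}$ a *cut* if $a_{j+1}-a_j>3M$.

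*Step 1: the gap at a cut never closes.* Fix a cut $j$, and define
$$H(z)=\tfrac12+|R(z)-j|\in[\tfrac12,N],\qquad \ell^k=\int_{z_j^k}^{z_{j+1}^k}\frac{dz}{H(z)} .$$
To the left of $(a_j+a_{j+1})/2$, (7) gives $R+R'\le j+Ne^{-M}\le j+\frac12$. To the right, it gives $R-R'\ge j-\frac12$. Hence $0<R'\le H$ everywhere. In particular, $1/H$ is bounded by $2$ and is $2$-Lipschitz.

Suppose $z_{j+1}-z_j\le\frac14$, and let $z\in[z_j,z_{j+1}]$. By (7),
$$G+G'\ge j+\tfrac34,\qquad G-G'\le j-\tfrac34 .$$
That is, $|G-j|\le G'-\frac34$. Except at the single point where $R=j$, it follows that
$$U'H-UH'=G'H-R'\big(\tfrac12+\operatorname{sign}(R-j)(G-j)\big)\ge G'H-H\big(G'-\tfrac14\big)=\frac H4 .$$
So $(U/H)'\ge1/(4H)$ on this interval. Taylor expansion at both endpoints now gives
$$\ell^{k+1}\ge\ell^k+\tau_k\big(\ell^k/4-4\xi-8N^2\tau\big).$$

If $\frac1{8N}\le\ell^k\le\frac1{4N}$, the gap is at most $\frac14$, and (8) gives $\ell^{k+1}\ge\ell^k$. In every step, $\ell$ changes by at most $8N\tau\le\frac1{8N}$. Since $\ell^0\ge1/N$, we get $\ell^k\ge\frac1{8N}$ for all $k$. Therefore
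$$z_{j+1}^k-z_j^k\ge\frac1{16N}\quad\text{for all }k. \tag{9}$$

*Step 2: progress.* Let $j$ be a cut, or let $j=0$ with $z_0=-\infty$. Put $D=e^{z_{j+1}}-e^{z_j}$. By (9), $D\le e^{z_{j+1}}\le32ND$. Taylor expansion and (8) give
$$D^{k+1}\ge D^k+\tau_k\int_{z_j}^{z_{j+1}}e^z(U+U')\,dz-\frac{\tau_kD^k}8, \tag{10}$$
because the error is at most $2e^{z_{j+1}}\tau_k(\xi+4N^2\tau)$. Since $|U+U'|\le N$, we always have $D^{k+1}\ge D^k/2$.

Suppose $D^k\le D_*:=e^{a_{j+1}}/(64N^2)$. Then $z_{j+1}\le a_{j+1}-\log(2N)$. For $z\in(z_j,z_{j+1})$, (7) gives
$$U+U'\ge\big(j+e^{z-z_{j+1}}\big)-\big(j+Ne^{z-a_{j+1}}\big)\ge\tfrac12e^{z-z_{j+1}} .$$
The integral in (10) is then at least $D^k/4$, so $D^{k+1}\ge e^{\tau_k/16}D^k$. By induction,
$$D^k\ge\min\Big(D^0e^{\sum_{l<k}\tau_l/16},\ D_*/2\Big).$$
We have $D^0\ge e^{-2A}D_*$. Hence $z^k_{j+1}\ge a_{j+1}-M$ whenever $\sum_{l<k}\tau_l\ge32A$. Reflecting the line gives $z_j^k\le a_j+M$ at the same times, if $j$ is a cut or $j=N$.

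*Step 3: conclusion.* The cuts divide the $a_i$ into blocks of diameter at most $3(N-1)M$. Enlarge the convex hull of each block by $M$ on both sides. At the times in question, each resulting interval contains as many of the $z_j$ as of the $a_i$. The intervals are more than $M$ apart, so no point can jump between them. Match the points within each interval. Every matched pair stays within $3NM\le15N^2$. ∎

## C Proof of Theorem 1

Write $\Gamma(z)=e^{-|z|^2/2}$ in any dimension. Its gradient and Hessian have norm at most $1$. The next lemma gives contraction orthogonal to $\omega$, even when many generated points share a target.

**Lemma 4.** *Let $(\kappa_{ij})$ be positive semidefinite, with nonnegative entries and unit diagonal. For vectors with $|r_j|\le1$, put*
$$F_j=\sum_i\kappa_{ij}\big[(r_j-r_i)\Gamma(r_j-r_i)-r_j\Gamma(r_j)\big].$$
*Then $\sum_jr_j\cdot F_j\le-\frac1{12}\sum_j|r_j|^4$.*

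*Proof.* Let $\Psi(r)=|r|^2\Gamma(r)$ and $D_{ij}=\Psi(r_i)+\Psi(r_j)-\Psi(r_i-r_j)$. By symmetry, $\sum_jr_j\cdot F_j=-\frac12\sum_{i,j}\kappa_{ij}D_{ij}$. With $P=|r_i|^2$, $Q=|r_j|^2$ and $z=r_i\cdot r_j$,
$$e^{(P+Q)/2}D_{ij}=P(e^{Q/2}-1)+Q(e^{P/2}-1)+z(2-P-Q)+\big[2z(e^z-1)-(P+Q)(e^z-1-z)\big].$$
The bracket is nonnegative, since $P+Q\le2$ and $0\le e^z-1-z\le z(e^z-1)$. The first two terms sum to at least $PQ$. The third equals $2z(1-\frac P2)(1-\frac Q2)-\frac12zPQ$, and $z\le1$. Setting $\tilde r_j=(1-|r_j|^2/2)\Gamma(r_j)r_j$, we obtain
$$D_{ij}\ge2\,\tilde r_i\cdot\tilde r_j+\frac{|r_i|^2|r_j|^2}{2e}.$$
Sum against $\kappa_{ij}$. The first term contributes a nonnegative amount. In the second, keep only the diagonal and use $4e<12$. ∎

**The random direction.** For any $z\ne0$, we have $\Pr(|\omega\cdot z|<|z|/\Lambda)\le\sqrt d/\Lambda$. Write $x_i=(a_i,b_i)$ and $y_j=(u_j,v_j)$, with the $a_i$ sorted. A union bound over fewer than $N^2$ pairs shows that, with probability at least $1-p$,
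$$|x_i-x_j|\le\Lambda|a_i-a_j|\quad\text{and}\quad|u_i^0-u_j^0|\ge\sigma\qquad(i\ne j). \tag{11}$$
The rest of the proof is deterministic. We repeatedly use $n\ge100N/\varepsilon$ and $\Lambda\ge1$. Put $\zeta=n^{-5}$.

**The lag.** The profile of (3) is $\bar K(u,v)=-\frac12\psi(u)+\alpha\Gamma(u/s,v/S)$. We have $\frac12\psi'(u)=\Phi(u/\sigma)-\frac12$ and $\psi''(u)=e^{-|u|/\sigma}/\sigma$. Thus $|\nabla\bar K|\le1$, and we may take $L=1/\sigma$, so (4) holds. Moreover, $\nabla_v\bar K$ is bounded by $\alpha/S$ and is $\alpha/(sS)$-Lipschitz.

By (5), each point moves by at most $2Nh$ per step. By (6), everywhere in $\mathbb R^d$,
$$|\nabla q^k|\le\frac{2N^2h}{\gamma\sigma}\le\frac{2N^2}{n^3},\qquad |\nabla_vq^k|\le\frac\alpha S\cdot\frac{2N^2h}{\gamma s}\le\frac\alpha S\,\zeta . \tag{12}$$

**Stage 1: sorting.** The variables $z_j=u_j/\sigma$ satisfy the recursion of Lemma 3, with targets $a_i/\sigma$, $A=1/\sigma$ and $\tau_k=h_k/\sigma\le n^{-3}$. The errors come from the RBF term and from the lag. They are at most
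$$\xi=\frac{2N\alpha}s+\frac{2N^2}{n^3}=\frac{2N}{n^2}+\frac{2N^2}{n^3},$$
so (8) holds. Let $k_1$ be the first index with $t_{k_1}\ge32$. After relabeling,
$$|u_j^k-a_j|\le15N^2\sigma\qquad(k\ge k_1). \tag{13}$$
Since $t_{k_1}\le33$, each $v_j$ has moved by at most $66N\alpha/S\le1$. So $|v_j^{k_1}|\le2$.

**Stage 2: contraction orthogonal to $\omega$.** Split the indices into groups wherever $a_{i+1}-a_i>ns$. By (11), true points in one group are within $\Lambda Nns\le\zeta$ of each other. Choose one true point in each group, and let $c_j$ be the $v$-coordinate of the point chosen in the group of $j$. Define
$$r_j=\frac{v_j-c_j}S,\qquad V=\sum_j|r_j|^2 .$$
Then $V^{k_1}\le9N/S^2=1$. Put $\kappa_{ij}=\Gamma((a_i-a_j)/s)$ when $i$ and $j$ are in the same group, and $\kappa_{ij}=0$ otherwise. This matrix satisfies the hypotheses of Lemma 4.

Let $\nabla_2\Gamma$ denote the gradient in the second block of variables. Then
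$$\frac S\alpha\nabla_vw_Y(y_j)=\sum_i\Big[\nabla_2\Gamma\Big(\frac{u_j-a_i}s,\frac{v_j-b_i}S\Big)-\nabla_2\Gamma\Big(\frac{u_j-u_i}s,\frac{v_j-v_i}S\Big)\Big].$$
Replace $u_i,u_j,b_i$ by $a_i,a_j,c_i$. By (13), each summand changes by at most $45N^2\sigma/s+\zeta\le2\zeta$. After the replacement, a summand from another group has norm at most $2e^{-n^2/2}\le2\zeta$. The remaining summands add up to $F_j$. Including the lag (12), for $k\ge k_1$,
$$r_j^{k+1}=r_j^k+\theta_k(F_j+E_j),\qquad |E_j|\le5N\zeta,\qquad \theta_k=\frac{\alpha h_k}{S^2}\le\frac\zeta{N^2}.$$

We have $|F_j+E_j|\le3N$. Put $V_*=\varepsilon^2/(72N)$. As long as $V^k\le1$, Lemma 4 and Cauchy–Schwarz give
$$V^{k+1}\le V^k+\theta_k\Big(-\frac{(V^k)^2}{6N}+19N^{3/2}\zeta\Big)\le V^k+\theta_k\,\frac{V_*^2-2(V^k)^2}{12N}.$$
If $V^k\ge V_*$, then $V$ decreases, and $1/V$ increases by at least $\theta_k/(12N)$. If $V^k\le V_*$, then $V^{k+1}\le2V_*$. Hence $V^k\le1$ for all $k\ge k_1$, and $V^k\le2V_*$ whenever
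$$t_k\ge33+\frac{12NS^2}{\alpha V_*}=33+\frac{7776N^3}{\alpha\varepsilon^2}.$$
This holds for $k\ge T$, since then $t_k\ge n^3/\alpha-1$. For these $k$,
$$|y_j^k-x_j|\le15N^2\sigma+S\sqrt{2V_*}+\zeta=15N^2\sigma+\varepsilon/2+\zeta\le\varepsilon .$$
This proves part (a).

**Stage 3: geometric convergence.** Suppose the true points are $\varepsilon$-separated, and let $k\ge T$. Put $e_j=y_j-x_j$ and $\mu=\alpha/(54N)$. Then
$$\nabla w_Y(y_j)=\nabla\bar K(e_j)+\sum_{i\ne j}\big[\nabla\bar K(y_j-x_i)-\nabla\bar K(y_j-y_i)\big].$$
The components of $e_j$ satisfy $|u|\le s$ and $|v|\le S$. Since $u\psi'(u)\ge0$,
$$e_j\cdot\nabla\bar K(e_j)\le-\frac{\alpha|e_j|^2}{3S^2}=-2\mu|e_j|^2 .$$

For $i\ne j$, (11) gives $|a_i-a_j|\ge\varepsilon/\Lambda\ge100n^6s$. By (13), the segment from $y_j-x_i$ to $y_j-y_i$ lies in $\{|u|\ge n^6s\}$. On that set,
$$\|\nabla^2\bar K\|_{\rm op}\le e^{-n^2}/\sigma\le\mu/N,$$
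where the last step uses $\Lambda\le e^n$. The $i$th bracket therefore has norm at most $\mu|e_i|/N$. Summing over $j$ gives $\nabla J(Y)\cdot(Y-X)\ge\mu|Y-X|^2$, so $|\nabla J|\ge\mu|Y-X|$.

Since $J\ge0$, $J(X)=0$ and $\|\nabla^2J\|_{\rm op}\le2NL$, we also have $J\le NL|Y-X|^2$ and $|\nabla J|^2\le4NLJ$. Thus, for $k\ge T$,
$$|\nabla J(Y^k)|^2\ge\frac{\mu^2}{NL}J(Y^k),\qquad |Y^k-X|^2\le\frac{4NL}{\mu^2}J(Y^k).$$
As $T\ge1/\gamma$, we have $h_k\ge h/2$. Lemma 1 now yields
$$\mathcal E^{k+1}\le\Big(1-\min\Big\{\frac{h\mu^2}{4NL},\frac\gamma2\Big\}\Big)\mathcal E^k\le\Big(1-\frac{2h\alpha^2\sigma}{n^3}\Big)\mathcal E^k .$$
Finally, $\mathcal E^T\le J(Y^0)\le4N^2L$ and $4N^{3/2}L/\mu\le n^3/(\alpha\sigma)$. This proves part (b). ∎

## D The Parity Configuration

In this section the kernel is the single RBF $e^{-t|x-x'|^2/2}$, and $\rho=e^{-2t}$. The generated points are $\mathcal C_+$ and the true points are $r\mathcal C_-$, where
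$$1\le r\le\frac d{d-2},\qquad \delta:=r-1\le\frac3d .$$
The dimension is sufficiently large. The letter $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

The configuration is invariant under coordinate permutations and even sign changes. Hence $\nabla w(y)=F(t,r)\,y$ for all $y\in\mathcal C_+$, with a scalar $F$. The matrices $\nabla^2w(y)$ all have the same spectrum as $\nabla^2w(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. The Hessian of $J$ is
$$\nabla^2J=\mathbf R-\operatorname{diag}\big(\nabla^2w(y)\big),\qquad \xi^\top\mathbf R\,\xi=\Big\|\sum_{y\in\mathcal C_+}\xi_y\cdot\nabla_yK(\cdot,y)\Big\|^2 .$$

**Lemma 5.** *For all $t>0$, we have $F(t,1)<0<F(t,\frac d{d-2})$. Moreover,*
$$\lambda_{\min}(\mathbf R)\ge\vartheta(t)(1-\rho^2)^{(d-1)/2},$$
*where $\vartheta(t)\ge\min(t,1)^3/C$ for all $t$, and $\vartheta(t)\ge t(1-Ct\rho)$ for $t\ge1$.*

*Proof.* A true point with $j$ negative coordinates has squared distance $d\delta^2+4rj$ from $\mathbf 1$. Therefore
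$$F=\frac td\Big[e^{-td\delta^2/2}\sum_{j\text{ odd}}\binom dj\rho^{rj}(d\delta-2rj)+\sum_{j\text{ even}}\binom dj2j\rho^j\Big]. \tag{14}$$
Let $z=\rho^r$. In the second sum use $\rho^j\ge e^{-td\delta^2/2}z^j$, which is an equality when $r=1$. The binomial theorem then gives
$$F\ge te^{-td\delta^2/2}\Big[\delta(1-z^2)\frac{(1+z)^{d-2}-(1-z)^{d-2}}2-2z(1-z)^{d-1}\Big],$$
again with equality when $r=1$. So $F(t,1)<0$. The fraction is at least $(d-2)z$, so the bracket is positive at $\delta=2/(d-2)$.

The Hilbert space is the $d$-fold tensor product of the one-dimensional space, whose feature vectors we call $k_b$ for $b\in\mathbb R$. Let $W=\operatorname{span}(k_1,k_{-1})$, and let $n_\pm$ be the projections of $\partial_bk_b|_{b=\pm1}$ onto $W^\perp$.

The two families $(k_b\pm k_{-b})/\sqrt2$ are mutually orthogonal. Their Gram functions are $2e^{-t(b^2+b'^2)/2}\cosh(tbb')$ and the same expression with $\sinh$. For a curve with Gram function $G$, the part of its derivative orthogonal to its position has squared norm $G\,\partial_b\partial_{b'}\log G$. So the Gram matrix of $n_\pm$ has eigenvalues
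$$t(1+\rho)\Big(\tanh t+\frac t{\cosh^2t}\Big),\qquad t(1-\rho)\Big(\coth t-\frac t{\sinh^2t}\Big).$$
Both are positive. They behave like $4t^2$ and $4t^3/3$ as $t\to0$, and equal $t(1+O(t\rho))$ for $t\ge1$. Let $\vartheta(t)$ be the smaller one.

For each $i$, project the vector defining $\xi^\top\mathbf R\,\xi$ onto the subspace with $W^\perp$ in factor $i$ and $W$ in all other factors. These subspaces are orthogonal, and only the derivatives in coordinate $i$ survive the $i$th projection. Thus
$$\xi^\top\mathbf R\,\xi\ge\vartheta(t)\sum_i\sum_{\pm}\Big\|\sum_{y\in\mathcal C_+:\,y_i=\pm1}\xi_{y,i}\bigotimes_{l\ne i}k_{y_l}\Big\|^2 .$$
Each inner sum runs over a parity class of the $(d-1)$-cube. The Gram matrix of that full cube has eigenvalue $\lambda_I=(1-\rho)^{|I|}(1+\rho)^{d-1-|I|}$ on the Walsh character indexed by $I$. A function supported on a parity class has Walsh coefficients of equal modulus at $I$ and $I^c$. Since $(\lambda_I+\lambda_{I^c})/2\ge(1-\rho^2)^{(d-1)/2}$, the bound follows. ∎

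At an equilibrium of a mixture, the average of $F$ vanishes, although $F$ need not vanish for any one width. We may therefore add a fixed multiple of $F$ to each component's Hessian without changing the total. The multiplier $d^{2/3}$ works for all widths at once.

**Lemma 6.** *Let $\Pi(t,r)=\lambda_{\min}(\mathbf R)-\lambda_{\max}(\nabla^2w(\mathbf 1))+d^{2/3}F(t,r)$. There is an absolute constant $C_0\ge1$ such that*
$$\Pi(t,r)\ge\pi(t):=\begin{cases}C_0^{-d}\min(t,1)^d,&t<\log d,\\ te^{-2t}(d/2-C_0t),&t\ge\log d.\end{cases}$$

*Proof.* Define
$$P_b(z)=\prod_i2e^{-t(z_i^2+b^2)/2}\cosh(tbz_i),$$
and define $Q_b$ in the same way with $\sinh$. Then $2w=(P_r-P_1)-(Q_r+Q_1)$. All derivatives below are evaluated at $z=\mathbf 1$.

We first show that, for $t\le\log d$,
$$\nabla^2(P_r-P_1)\preceq d^{2/3}\,\partial_1(P_r-P_1)\,I. \tag{15}$$
For $b\in[1,r]$, put $\Theta=\tanh(tb)$, $\nu=b-\Theta>0$ and $\beta=\Theta+tb(1-\Theta^2)\ge t/(1+t)$. Then
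$$\partial_1P_b=P_bl_1,\qquad\nabla^2P_b=P_b(l_2I+l_1^2\mathbf 1\mathbf 1^\top),$$
where $l_1=t(b\Theta-1)\le3t/d$ and $l_2=-t+t^2b^2(1-\Theta^2)\ge-t$. Also $\partial_b\log P_b=-dt\nu$, $\partial_bl_1=t\beta$ and $\partial_bl_2\le2t\beta$. Hence
$$\partial_b\nabla^2P_b\preceq tP_b\big[(2+6t)\beta+dt\nu\big]I,\qquad \partial_b\partial_1P_b=tP_b\big[\beta+dt\nu(1-b\Theta)\big].$$

We have $1-b\Theta=\nu-(b-1)(1+\Theta)\ge\nu-6/d$. So the second bracket is at least
$$\beta+\tfrac12dt\nu^2-18t/d\ge\tfrac12(\beta+dt\nu^2).$$
By the arithmetic-geometric mean inequality, $dt\nu\le\frac12\sqrt{d(1+t)}\,(\beta+dt\nu^2)$. The ratio of the two brackets is therefore at most $4+12t+\sqrt{d(1+t)}\le d^{2/3}$. Integrating over $b\in[1,r]$ proves (15).

The same product formulas apply to $Q_b$, with $l_1=t(b\coth(tb)-1)$ and $l_2=-t-(tb/\sinh tb)^2$. Also $0<Q_b\le(1-\rho^b)^d$. Together with (15), this gives, for $t\le\log d$,
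$$\Pi\ge\lambda_{\min}(\mathbf R)-\max_{b\in\{1,r\}}(1-\rho^b)^d\Big[t+\Big(\frac{tb}{\sinh tb}\Big)^2+d^{2/3}t\big(b\coth(tb)-1\big)\Big]. \tag{16}$$

*Case $\rho\ge d^{-3/4}$.* The bracket in (16) is at most $d$. Since $1-\rho^b\le b(1-\rho)$,
$$(1-\rho^b)^d\le e^3(1-\rho)^d=e^3(1-\rho^2)^{d/2}(\tanh t)^{d/2}.$$
Moreover $\tanh t\le\min(t,e^{-2\rho})$, so $(\tanh t)^{d/2}\le\min(t,1)^3e^{-(d-6)\rho}$. For large $d$, the subtracted term is thus at most half the lower bound of Lemma 5. Using $1-\rho^2\ge\frac12\min(t,1)$, we get $\Pi\ge C^{-d}\min(t,1)^d$.

*Case $d^{-9/8}\le\rho\le d^{-3/4}$.* Lemma 5 gives $\lambda_{\min}(\mathbf R)\ge t(1-O(d^{-1/2}))$. Here $\rho/2\le\rho^b\le\rho$, and the bracket in (16) is $t[1+O(d^{-1/3}(1+d\rho))]$. Therefore
$$\Pi\ge t\big(1-e^{-d\rho/2}-O(d^{-1/3})\big)\ge td^{-1/8}/8 .$$

*Case $\rho\le d^{-9/8}$.* We estimate directly. Differentiating the kernel twice and dropping a positive semidefinite term gives
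$$-\nabla^2w(\mathbf 1)\succeq t\Big(\sum_xK(\mathbf 1,x)-\sum_yK(\mathbf 1,y)\Big)I-t^2\sum_xK(\mathbf 1,x)(\mathbf 1-x)(\mathbf 1-x)^\top .$$
The $d$ nearest true points give $\sum_xK\ge d\rho\,e^{-t(d\delta^2/2+2\delta)}\ge\rho(d-11t)$. Also $\sum_yK=1+O(d^2\rho^2)$.

If $x$ is negative exactly on the index set $I$, then $K(\mathbf 1,x)\le\rho^{|I|}$ and $\mathbf 1-x=2r\mathbf 1_I-\delta\mathbf 1$. So the last sum is bounded above by
$$\sum_{I\ne\emptyset}\rho^{|I|}\big(8r^2\,\mathbf 1_I\mathbf 1_I^\top+2\delta^2\,\mathbf 1\mathbf 1^\top\big).$$
This matrix has nonnegative entries, and each row sums to $\sum_{j\ge1}\binom dj\rho^j(8r^2j^2/d+2d\delta^2)=O(\rho)$. Its norm is therefore $O(\rho)$.

Finally, (14) gives $|F|=O(t\rho)$, and Lemma 5 gives $\lambda_{\min}(\mathbf R)\ge t(1-O(t\rho+d\rho^2))$. Adding these estimates,
$$\Pi\ge t\rho\big(d-O(t+d^2\rho+d^{2/3})\big)\ge t\rho\,(d/2-Ct).$$
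This case includes all $t\ge\log d$. On its part with $t<\log d$, the right side is at least $1/(4d)$. The three cases prove the lemma. ∎

## E Proof of Theorem 2

Put $c_1=1/(4C_0)$ and $c=c_1/4$. By the definition of $\pi$,
$$\pi(\tau)\ge C^{-d}\min(\tau,1)^d\quad(\tau\le c_1d),\qquad \pi(\tau)\ge-C_0e^{-\tau/2}\quad(\tau>c_1d). \tag{17}$$

Consider true points $\ell r\,\mathcal C_-$ and generated points $\ell\,\mathcal C_+$. Dilation by $\ell$ has the same effect as replacing $t$ by $\tau=t\ell^2$. Since $\int t\,dm<\infty$, we may differentiate $J$ twice under the integral. By Lemma 6, this configuration is a trap provided that
$$\int F(t\ell^2,r)\,dm(t)=0\qquad\text{and}\qquad\int\pi(t\ell^2)\,dm(t)>0. \tag{18}$$
Indeed, the first condition says $\nabla J=0$. Given that, $\ell^2\lambda_{\min}(\nabla^2J)\ge\int(\Pi-d^{2/3}F)\,dm=\int\Pi\,dm>0$.

**Part (a).** Take $\ell=1/(r\sqrt d)$, so that the true points are $\mathcal C_-/\sqrt d$ for every $r$. By Lemma 5 and continuity, the first integral in (18) vanishes for some $r\in(1,\frac d{d-2})$. The assumption on the widths gives $t\ell^2\le c^2d\le c_1d$, so the second integral is positive by (17). Each generated point is at distance at least $2\ell\ge1/\sqrt d$ from each true point.

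**Part (b).** Let $\ell_0=1/(2\sqrt d)$. For $\ell\in[\varepsilon,\ell_0]$, the points above lie in the unit ball and are $2\varepsilon$-separated. If $\int\pi(t\ell^2)\,dm>0$ for some such $\ell$, Lemma 5 provides an $r$ satisfying (18), and we have a trap. So assume
$$\int\pi(t\ell^2)\,dm(t)\le0\qquad\text{for all }\ell\in[\varepsilon,\ell_0]. \tag{19}$$

*Step 1: the kernel is weak at scale $\ell_0$.* With $\tau=t\ell^2$, define
$$B(\ell)=\int_{\tau\ge\log d}\tau e^{-2\tau}\,dm(t)\le L\ell^2 .$$
Since $\pi>0$ on $(0,\log d)$, (19) implies that the mean of $\tau$ under this weight is at least $d/(2C_0)=2c_1d$. Jensen's inequality gives $\int_{\tau\ge\log d}\tau e^{-\tau}\,dm\ge e^{2c_1d}B(\ell)$. The range $\log d\le\tau<2\log d$ contributes at most $d^2B(\ell)$ to that integral. Hence, for $\ell\in[\varepsilon,\ell_0]$,
$$B(\ell/\sqrt2)=\frac12\int_{\tau\ge2\log d}\tau e^{-\tau}\,dm\ge\frac{e^{2c_1d}-d^2}2\,B(\ell)\ge e^{c_1d}B(\ell).$$
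Because $\ell_0/(2\varepsilon)\ge\varepsilon^{-1/2}$, we can apply this at least $\log(1/\varepsilon)$ times, starting from $\ell_0/2$. So $B(\ell_0/2)\le L\varepsilon^{c_1d}$.

From now on, $\tau=t\ell_0^2$. By (17), and by (19) at $\ell_0$,
$$\int\min(\tau^d,e^{-\tau/2})\,dm\le C^d\int_{\tau>c_1d}e^{-\tau/2}\,dm\le C^dB(\ell_0/2)\le C^dL\varepsilon^{c_1d}. \tag{20}$$

*Step 2: little descent is available.* Take $X=\ell_0\mathcal C_-$ and $Y^*=\ell_0\mathcal C_+$. Let $\mathcal B$ be the ball of radius $\varrho=\ell_0/2$ about $Y^*$. Let $J_t\ge0$ be the objective for the component $t$. The tensor structure gives
$$J_t(Y^*)=\tfrac12\big(2-2e^{-2\tau}\big)^d\le(4\tau)^d .$$
On $\mathcal B$, each generated point is at distance at least $\ell_0$ from all other true and generated points. So $J_t$ varies on $\mathcal B$ by at most $2N^2e^{-\tau/2}$.

Put $\epsilon_1=\varepsilon^{cd}$. These two bounds, (20) and $\varepsilon\le d^{-2}$ give, for large $d$,
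$$J(Y^*)-\min_{\mathcal B}J\le C^dL\epsilon_1^4\le NL\epsilon_1^2 .$$
As in the proof of Lemma 2(a), it follows that $|\nabla J(Y^*)|\le2NL\epsilon_1$. Thus $|Y^0-Y^*|\le\epsilon_1$ implies
$$J(Y^0)-\min_{\mathcal B}J\le\Delta:=4NL\epsilon_1^2\le NL\varrho^2/4 .$$

*Step 3: the plateau.* If $Y^k\in\mathcal B$, then Lemma 1, Cauchy–Schwarz and (4) give
$$|Y^k-Y^0|^2\le k\sum_{l<k}|Y^{l+1}-Y^l|^2\le8kh\Delta\le8k\epsilon_1^2 .$$
For $k\le1/\epsilon_1$, this yields $|Y^k-Y^*|\le\epsilon_1+\sqrt{8\epsilon_1}\le\varrho/2$. Lemma 2(a) then gives $Y^{k+1}\in\mathcal B$. By induction, $Y^k\in\mathcal B$ for all $k\le\varepsilon^{-cd}$. Throughout that time, every generated point is at distance at least $\ell_0>\varepsilon$ from every true point. ∎
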